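# RISK-SENSITIVE ORDINAL OPTIMIZATION WITH AN UNKNOWN COMMON SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to select, with a fixed sampling budget, the system whose loss is least likely to exceed a large threshold. Ahn and Kim (2023) derived the decay rate of the probability of false selection for losses of a known form that reduces to a gamma distribution. We show that a form shared by the systems need not be known. Suppose that, after a known transformation, system $i$ has a density proportional to $\exp\{-V(y-\mu_i)/\beta_i\}$, with $V$, $\mu_i$, and the tail parameter $\beta_i$ all unknown. Under mild regularity conditions, one rule based on sample spacings attains, for every static allocation, the best rate available to a consistent rule that knows $V$ and the $\mu_i$. For location-scale families with an unknown log-concave shape, the rate for exponential systems is the exact minimax rate of a static allocation. In that setting, every dynamic policy for exponential systems can also be converted into one that guarantees the same rate for all shapes.

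## 1 INTRODUCTION

A designer who compares communication networks or safety controllers by simulation often cares most about rare, very large losses. Such losses may never appear within the available budget, so the comparison must rest on a model that links ordinary outputs to the tail. It may be plausible that the competing designs produce losses of the same type, even when nobody can say whether that type is Gaussian, Laplace, or something else. This paper asks how much that ignorance costs.

Our starting point is the work of Ahn and Kim (2023). They assume a known parametric family and rank the systems by the maximum likelihood estimator (MLE) of a *tail parameter*. Their main results, Theorems 2 and 3 of that paper, give the exponential decay rate of the probability of false selection (PFS) for gamma scale and shape parameters. They leave unknown and partially known distributions for future work.

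We replace the MLE by an estimator of differential entropy and obtain three improvements.

1. We find the exact rate under every static allocation for arbitrary densities with monotone tails and a mild integrability property (Theorem 1). Both gamma rates are special cases (Corollary 1).
2. If the densities share an unknown potential $V$, this rate is the best that any consistent rule could achieve with $V$ and all locations revealed (Theorem 2).
3. If the systems share an unknown log-concave shape up to location and scale, the exponential shape is the least favorable. This holds for static allocations (Theorem 3) and for arbitrary dynamic policies (Theorem 4), with finite-budget bounds that are uniform in the shape.

Entropy need not rank tail risks for unrelated distributions. Proposition 1 gives conditions under which it does so in our two models.

Our analysis belongs to the large deviations approach of Glynn and Juneja (2004). The closest work on tail risk without a parametric family is Ahn and Kim (2025). It assumes only regularly varying tails and obtains a PFS that is exponentially small in $T^\delta$, where $T$ is the budget and $\delta<1$. Our assumptions are not comparable with theirs: we link the systems to one another, allow light tails, and obtain speed $T$. Du et al. (2025) treat several unknown parameters in a known exponential family under a Bayesian criterion, and Barrier et al. (2023) compare means in nonparametric models. The aim of matching parametric efficiency with an unknown shape goes back to Stein (1956). Chan (2020) achieves it for bandit regret in an unknown natural exponential family, where the sample mean is sufficient. In our problem the sufficient statistic is itself unknown.

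Several ingredients are classical. Our estimator is a trimmed, nonoverlapping version of that of Vasicek (1976). We control it by a log-spacings statistic of the kind studied by Cressie (1976), Ranneby (1984), and Zhou and Jammalamadaka (1989). Its rate function is the continuous analogue of one from source coding (Campbell 1965; Merhav 1991). The optimality proofs use the change of measure of Bahadur (1960), whose bound the MLE attains in known exponentially convex families (Kester and Kallenberg 1986); see also Kaufmann et al. (2016). The log-concave results use an inequality of Fradelizi et al. (2016).

Section 2 introduces the models. Sections 3 and 4 treat static and dynamic sampling, and Section 5 discusses limitations. The proofs are collected in Appendix A.

## 2 PROBLEM FORMULATION

System $i\in\{1,\dots,k\}$ has loss $X_i$ and risk $p_i(\nu)=\mathrm P(X_i>\nu)$. All samples are independent. We work with $Y_i=g_i(X_i)$, where $g_i$ is a known strictly monotone map such as the identity or the logarithm. The following condition is in force throughout.

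**Assumption 1** Each $Y_i$ has a density $f_i\in\mathcal F$. Here $\mathcal F$ is the class of densities $f$ on $\mathbb R$ such that

1. $f$ is monotone on each of $(-\infty,-y_0)$ and $(y_0,\infty)$ for some $y_0>0$;
2. $\int f^s<\infty$ for all $s$ in a neighborhood of $1$.

A *static allocation* is a vector $\alpha$ with positive entries that sum to one. It draws $n_i=\lfloor\alpha_iT\rfloor$ samples from system $i$. A *selection rule* then returns an index, possibly at random. The true instance is assumed to have a unique system $b$ with the smallest tail parameter, and the PFS is the probability of returning any other system.

A rule is *consistent* on a class of instances if, at each of them, it returns a minimizer of the tail parameter with probability tending to one. It has *rate* $\rho$ if $T^{-1}\log\mathrm{PFS}\to-\rho$, and *rate at most* $\rho$ if $\liminf T^{-1}\log \mathrm{PFS}\ge-\rho$.

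### 2.1 Fragility of the Parametric Approach

Let $X_i\sim\mathrm{Gamma}(\kappa_i,\theta_i)$, and put $\ell(v)=e^v-1-v$. When the shapes $\kappa_i$ are known and the tail parameter is $\beta_i=\theta_i$, Theorem 2 of Ahn and Kim (2023) gives the MLE rule the rate

$$\rho^\theta(\alpha)=\min_{i\ne b}\min_{x\in\mathbb R}\{\alpha_b\kappa_b\,\ell(x-\log\theta_b)+\alpha_i\kappa_i\,\ell(x-\log\theta_i)\}.\tag{1}$$

For a convex function $A$, define

$$R_A(\alpha)=\min_{i\ne b}\left\{\alpha_bA\Big(\frac1{\beta_b}\Big)+\alpha_iA\Big(\frac1{\beta_i}\Big)-(\alpha_b+\alpha_i)A\Big(\frac{\alpha_b/\beta_b+\alpha_i/\beta_i}{\alpha_b+\alpha_i}\Big)\right\}.\tag{2}$$

If all shapes equal $\kappa$, then (1) is (2) with $A(s)=-\kappa\log s$. We write $\rho^{\rm Exp}$ for the case $\kappa=1$. Their Theorem 3 takes $\beta_i=1/\kappa_i$, with the scales held at their true values. Its rate $\rho^\kappa$ simplifies to (2) with $A=\log\Gamma$.

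These guarantees can disappear when the family is misspecified. Suppose that Laplace systems are treated as Gaussian and therefore ranked by sample variance. The sample variance of system $b$ is at least $(Y-Y')^2/(2n_b)$, where $Y$ and $Y'$ are its first two samples. It thus exceeds any fixed level with probability at least $e^{-O(\sqrt T)}$. The other sample variances are independent of it and converge, so the rate is zero.

### 2.2 Problem Reformulation with a Common Shape

We consider two semiparametric models. In each, $\beta_i>0$ is the tail parameter and $\mu_i\in\mathbb R$ is a location, and both are unknown.

**Model P (common potential).** For an unknown measurable $V:\mathbb R\to(-\infty,\infty]$ that is not almost everywhere constant on $\{V<\infty\}$,

$$f_i(y)=\exp\{-V(y-\mu_i)/\beta_i-A(1/\beta_i)\},\qquad A(s)=\log\int e^{-sV(y)}\,dy.$$

**Model S (common log-concave shape).** $Y_i$ is distributed as $\mu_i+\beta_iZ$, where $Z$ has an unknown log-concave density.

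Let $h(f)=-\int f\log f$ denote entropy. In Model S, we fix the common unit of the $\beta_i$ by scaling $Z$ to have entropy $1$, as the standard exponential distribution does.

**Proposition 1** Let all $g_i$ equal one increasing map $g$ with $g(x)\to\infty$ as $x\to\infty$. Suppose that one of the following holds.

(a) Model P holds, $V(y)$ is finite for large $y$, and $V(y)\to\infty$ as $y\to\infty$. In addition, either the $\mu_i$ are equal or $V(y+t)/V(y)\to1$ for every $t$.

(b) Model S holds and $Z$ is unbounded above.

Then $p_b(\nu)<\min_{i\ne b}p_i(\nu)$ for all sufficiently large $\nu$.

In both models, $h(f_i)$ is a strictly increasing function of $\beta_i$ that is common to all systems. In Model S, $h(f_i)=1+\log\beta_i$; for Model P, see the proof of Theorem 2. We can therefore rank the $\beta_i$ by ranking entropies. To cover unequal gamma shapes as well, we allow known constants $a_i>0$ and $c_i$ and define the *entropic tail parameter*

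$$\eta_i=(h(f_i)-c_i)/a_i.$$

We take $a_i=1$ and $c_i=0$ in Models P and S.

## 3 ORDINAL OPTIMIZATION BASED ON SAMPLE SPACINGS

We first construct an entropy estimator and bound its deviations. We then derive the rate of the resulting selection rule and specialize it to the two models.

### 3.1 Large Deviations Preliminaries

Given $n\ge64$ samples from a density $f$, set

$$d=\lfloor\sqrt n\rfloor,\qquad L=\lceil\log n\rceil,\qquad K=d-L\ge1.$$

Sort the first $d^2-1$ samples, and let $\xi_j$ be the one of rank $jd$ for $1\le j<d$. Put $\xi_0=-\infty$ and $\xi_d=\infty$. This gives $d$ cells $C_j=(\xi_{j-1},\xi_j)$ with lengths $\Delta_j$. With $S$ indexing the $K$ shortest cells, define

$$\hat H_n=\frac1K\sum_{j\in S}\log(K\Delta_j).\tag{3}$$

Our bounds involve an effective sample size and a remainder:

$$N_n=(d-1)K,\qquad r_n=(L+1)(d-1)\{1+\log(d+1)\}.$$

They satisfy $0\le n-N_n=O(\sqrt n\log n)$ and $r_n=O(\sqrt n\log^2n)$. Finally, let

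$$\Lambda_f(\lambda)=(1+\lambda)\log\int f^{1/(1+\lambda)},\qquad I_f(u)=\sup_{\lambda>-1}\{\lambda u-\Lambda_f(\lambda)\}.\tag{4}$$

We say that a function *has $m$ pieces* if $m-1$ breakpoints divide $\mathbb R$ into open intervals on each of which it is monotone.

**Proposition 2** Let $f\in\mathcal F$.

(a) If $u\ge h(f)$, then $\limsup n^{-1}\log \mathrm P(\hat H_n\ge u)\le-I_f(u)$. If $u\le h(f)$, the same bound holds for $\mathrm P(\hat H_n\le u)$.

(b) If $f$ has $m$ pieces, $n\ge64$, and $L\ge3m-1$, then

$$\mathrm E\exp\{N_nI_f(\hat H_n)\}\le e^{r_n}.\tag{5}$$

In particular, (5) holds for every unimodal $f\in\mathcal F$ and every $n\ge64$. Its right-hand side does not depend on $f$, and no smoothness is required.

### 3.2 Rate Functions for Unknown Distributions

Let $\hat\eta_i=(\hat H_{n_i}-c_i)/a_i$, computed from the samples of $Y_i$. The *spacing rule* returns a system with the smallest $\hat\eta_i$. For any positive vector $\alpha$, define $J_i(x)=I_{f_i}(c_i+a_ix)$ and

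$$\rho_i(\alpha)=\min_{\eta_b\le x\le\eta_i}\{\alpha_bJ_b(x)+\alpha_iJ_i(x)\},\qquad\rho(\alpha)=\min_{i\ne b}\rho_i(\alpha).\tag{6}$$

**Theorem 1** (Rate function for general densities) Let $f_1,\dots,f_k\in\mathcal F$ satisfy $\eta_b<\min_{i\ne b}\eta_i$, and fix a static allocation $\alpha$.

(a) The spacing rule has rate $\rho(\alpha)\in(0,\infty)$.

(b) Every rule that is consistent on $\mathcal F^k$ for the parameters $\eta_i$ has rate at most $\rho(\alpha)$.

(c) Suppose that each $f_i$ has $m$ pieces, $n_i\ge64$, and $\lceil\log n_i\rceil\ge3m-1$. Then the spacing rule satisfies

$$\mathrm{PFS}\le(k-1)\exp\Big\{-\rho(N_{n_1},\dots,N_{n_k})+2\max_ir_{n_i}\Big\}.\tag{7}$$

Part (b) concerns rules that must work for all densities. A rule designed for one family might be expected to do better on that family. Our main result shows that in Model P it cannot.

**Theorem 2** (Rate function with an unknown potential) Under Assumption 1 and Model P, for every static allocation $\alpha$, the spacing rule satisfies

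$$\lim_{T\to\infty}\frac1T\log\mathrm{PFS}=-R_A(\alpha).$$

Every rule that is given $V,\mu_1,\dots,\mu_k$ and is consistent over the values of $(\beta_1,\dots,\beta_k)$ has rate at most $R_A(\alpha)$.

The reason is that, in the relevant range, the cheapest way to change the entropy of $f_i$ in Kullback–Leibler divergence is to replace it by a normalized power of itself. This changes only $\beta_i$. The hardest alternatives in the nonparametric problem therefore already lie in the parametric family.

**Corollary 1** (Gamma distributions) Let $X_i\sim\mathrm{Gamma}(\kappa_i,\theta_i)$, and fix a static allocation $\alpha$.

(a) For known shapes and $\beta_i=\theta_i$, take $g_i(x)=x^{\kappa_i}$, $a_i=\kappa_i$, and $c_i=\kappa_i+\log\Gamma(\kappa_i+1)$. The spacing rule has rate $\rho^\theta(\alpha)$.

(b) For known scales and $\beta_i=1/\kappa_i$, take $g_i(x)=\int_{x/\theta_i}^\infty t^{-1}e^{-t}dt$, $a_i=1$, and $c_i=0$. The spacing rule has rate $\rho^\kappa(\alpha)$.

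In each case, no rule that is consistent on the corresponding gamma family has a larger rate.

Table 1 gives further examples. All rows with the same $g$ use exactly the same rule. The first four reproduce the rates that Ahn and Kim (2023) assign to those families, without knowledge of the family or the locations.

Table 1: Instances of Model P. The constants $p$ and $\tau$ are common to the systems and unknown. We set $V=\infty$ outside the indicated range and omit additive constants in $A$.

| Distribution | $g(x)$ | $V(y)$ | $A(s)$ |
|---|---|---|---|
| Gaussian | $x$ | $y^2/2$ | $-\frac12\log s$ |
| Laplace | $x$ | $\lvert y\rvert$ | $-\log s$ |
| Lognormal | $\log x$ | $y^2/2$ | $-\frac12\log s$ |
| Pareto | $\log x$ | $y,\ y>0$ | $-\log s$ |
| Exponential power | $x$ | $\lvert y\rvert^p$ | $-p^{-1}\log s$ |
| Lomax | $x$ | $\log(1+y/\tau),\ y>0$ | $-\log(s-1)$ |
| Pearson VII | $x$ | $\log(1+y^2/\tau^2)$ | $\log\{\Gamma(s-\frac12)/\Gamma(s)\}$ |

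**Extensions to location-scale families.** With $g=\log$, Model S contains the Weibull, Fréchet, and log-logistic families, with both parameters unknown and varying across systems. With $g(x)=x$, it contains shifted gamma distributions with a common unknown shape of at least one.

**Theorem 3** (Minimax rate for log-concave shapes) Let $f_1,\dots,f_k$ be log-concave, and put $\beta_i=e^{h(f_i)-1}$, $a_i=1$, and $c_i=0$. Then $\rho\ge\rho^{\rm Exp}$, and (7) holds with $\rho^{\rm Exp}$ in place of $\rho$ whenever all $n_i\ge64$. In Model S, for fixed $\beta$ and a static allocation $\alpha$, the spacing rule satisfies

$$\lim_{T\to\infty}\frac1T\log\sup_{Z,\mu}\mathrm{PFS}=-\rho^{\rm Exp}(\alpha).$$

No rule that is consistent on Model S has a larger worst-case rate.

## 4 DYNAMIC SAMPLING POLICIES

The allocation that maximizes (6) depends on the unknown instance. For $k\ge3$, no dynamic policy attains the best static rate at every instance, even in a known one-parameter exponential family (Goldberger 2026; see also Li and Wan 2026). We therefore compare the whole sets of attainable rates.

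A *dynamic policy* $\pi=(\pi_T)$ draws at most $T$ samples, chooses each system from past observations and its own randomization, and then returns an index. One example is successive rejects (Audibert et al. 2010). Algorithm 1 takes any policy designed for exponential systems and feeds it artificial observations built from (3). It is defined once $T$ is large enough that $n\ge64$ and $M>k$, which depends only on $k$.

**Algorithm 1** Converted policy $\tilde\pi_T$

1. Set $n=\lceil T^{2/3}\rceil$, $N=N_n$, $M=\lfloor T/n\rfloor$, and $T'=(M-k)N$. Give each system an empty queue.
2. Run $\pi_{T'}$, answering each request for system $i$ with the next entry of its queue. If that queue is empty, first refill it as follows:
   - draw $n$ new samples of $Y_i$ and compute $\hat H_n$;
   - independently draw $U$ uniformly from $[-1/N,0]$ and $(Q_1,\dots,Q_N)$ uniformly from the probability simplex;
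   - place the numbers $Ne^{\hat H_n-1+U}Q_j$, $j=1,\dots,N$, in the queue.
3. Return the index chosen by $\pi_{T'}$.

Let $\mathrm P^{\rm Exp}_\beta$ denote probability when the systems are exponential with means $\beta_1,\dots,\beta_k$.

**Theorem 4** (Reduction to exponential systems) The policy $\tilde\pi_T$ uses at most $T$ samples. For all log-concave $f_1,\dots,f_k$, with $\beta_i=e^{h(f_i)-1}$, and for every index $j$,

$$\mathrm P(\tilde\pi_T\text{ returns }j)\le e^{\epsilon_T}\,\mathrm P^{\rm Exp}_\beta(\pi_{T'}\text{ returns }j).\tag{8}$$

Here $\epsilon_T=M(r_n+2+\frac12\log N)=O(T^{2/3}\log^2T)$, and $T-T'=O(T^{2/3}\log T)$ for fixed $k$.

Consequently, for any nonnegative function $\Psi$ on the vectors $\beta$ with a unique smallest entry, the following statements are equivalent.

(a) Some dynamic policy satisfies $\limsup T^{-1}\log\mathrm{PFS}\le-\Psi(\beta)$ for exponential systems at every such $\beta$.

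(b) Some dynamic policy satisfies $\limsup T^{-1}\log\sup_{Z,\mu}\mathrm{PFS}\le-\Psi(\beta)$ in Model S at every such $\beta$.

## 5 CONCLUDING REMARKS

An unknown common potential costs nothing in the rate of any static allocation. An unknown common log-concave shape is no harder, in terms of rates, than a known exponential shape under either static or dynamic sampling.

Some restrictions remain. The transformations $g_i$ must be known, and we do not rank the scales of gamma systems whose shapes are both unequal and unknown. In Model S, optimality is in the worst case over shapes. We have not optimized the remainders or tested the rules numerically, and the finite-budget bounds are informative only for large budgets.

## A PROOFS OF THEORETICAL RESULTS

We begin with some properties of (4). For $f\in\mathcal F$, the function $s\mapsto\log\int f^s$ is convex, and it is smooth near $1$. Hence its perspective $\Lambda_f$ is convex, with $\Lambda_f(0)=0$ and $\Lambda_f'(0)=h(f)$. In particular, $\Lambda_f(\lambda)\ge\lambda h(f)$. This has three consequences.

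- $I_f$ is nonnegative, convex, and lower semicontinuous, and it vanishes exactly at $h(f)$. It is therefore monotone on each side of $h(f)$.
- The supremum in (4) can be restricted to $\lambda\ge0$ when $u\ge h(f)$, and to $\lambda\in(-1,0]$ when $u\le h(f)$.
- $I_f$ is finite and 1-Lipschitz on $(-\infty,h(f)]$.

*Proof of Proposition 1.* In case (a),

$$\log\frac{f_b(y)}{f_i(y)}=\frac{V(y-\mu_i)}{\beta_i}-\frac{V(y-\mu_b)}{\beta_b}+\text{constant}\to-\infty.$$

Integrating the densities over $(g(\nu),\infty)$ gives the claim. In case (b), $\mathrm P(Z>z)$ is strictly decreasing for large $z$, and $(g(\nu)-\mu_b)/\beta_b>(g(\nu)-\mu_i)/\beta_i$ for large $\nu$. □

For the next two lemmas, let $D_j=\int_{C_j}f$ and

$$W=-\log K-\frac1K\sum_{j=1}^d\log D_j.$$

Since $D_j\le1$, every set $G$ of $K$ indices satisfies

$$0\le-\frac1K\sum_{j\in G}\log(KD_j)\le W,\tag{9}$$

where the first inequality is the arithmetic–geometric mean (AM–GM) inequality.

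**Lemma 1** For every density $f$, $\mathrm Ee^{N_nW}\le e^{r_n}$.

*Proof of Lemma 1.* By the probability integral transform, $(D_1,\dots,D_d)$ is Dirichlet with all parameters equal to $d$. Its density is $\Gamma(d^2)\Gamma(d)^{-d}\prod_jx_j^{d-1}$ on a simplex of volume $1/(d-1)!$. Therefore

$$\mathrm Ee^{N_nW}=K^{-N_n}\,\mathrm E\prod_{j=1}^dD_j^{-(d-1)}=K^{-N_n}\frac{(d^2-1)!}{\{(d-1)!\}^{d+1}}.$$

The fraction is a multinomial coefficient with $d+1$ parts, so it is at most $(d+1)^{d^2-1}$. Since $d+1=K+L+1$,

$$\mathrm Ee^{N_nW}\le\Big[(d+1)^{L+1}\Big(1+\frac{L+1}K\Big)^K\Big]^{d-1}\le e^{r_n}.\qquad\square$$

**Lemma 2** Almost surely, the following inequalities hold simultaneously.

(a) $\lambda\hat H_n\le\Lambda_f(\lambda)+W$ for every $\lambda\in(-1,0]$.

(b) $\lambda\hat H_n\le\log\int_{\{f>0\}}f\varphi^{-\lambda}+W$ for every $\lambda>0$ and every density $\varphi$ that has $m$ pieces with $3m-1\le L$.

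*Proof of Lemma 2.* We work on the event that all $D_j$ are positive. We may assume that the integrals on the right are finite.

(a) The case $\lambda=0$ follows from (9). For $\lambda<0$, let $s=1/(1+\lambda)>1$ and $w_j=\int_{C_j}f^s$. For $j\in S$, Hölder's inequality gives $D_j\le w_j^{1+\lambda}\Delta_j^{-\lambda}$, that is,

$$(K\Delta_j)^\lambda\le\frac{(Kw_j)^{1+\lambda}}{KD_j}.$$

By AM–GM, $\prod_{j\in S}(Kw_j)\le(\int f^s)^K$. Take logarithms, average over $S$, and apply (9).

(b) Call $j$ *good* if $2\le j\le d-1$ and $(\xi_{j-2},\xi_{j+1})$ contains no breakpoint of $\varphi$. Each breakpoint excludes at most three indices, so at most $2+3(m-1)\le L$ indices are not good. Choose a set $G$ of $K$ good indices.

For $j\in G$, set $\sigma(j)=j+1$ if $\varphi$ is nonincreasing on the piece that contains $C_j$, and $\sigma(j)=j-1$ otherwise. The cells $C_j$ and $C_{\sigma(j)}$ lie in the same piece, and $\sigma$ is a fixed shift within each piece. Thus $\sigma$ is injective.

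Let $\varphi_j$ be the value of $\varphi$ at the common endpoint of these two cells. Then $\varphi\ge\varphi_j$ on $C_j$ and $\varphi\le\varphi_j$ on $C_{\sigma(j)}$. Put $\Phi_j=\int_{C_j}\varphi$ and $v_j=\int_{C_j\cap\{f>0\}}f\varphi^{-\lambda}$. We have $\varphi_j>0$, because $D_{\sigma(j)}>0$ and $v_{\sigma(j)}<\infty$. Moreover, $\Delta_j\le\Phi_j/\varphi_j$ and $\varphi_j^{-\lambda}\le v_{\sigma(j)}/D_{\sigma(j)}$. Hence

$$(K\Delta_j)^\lambda\le(K\Phi_j)^\lambda\,\frac{Kv_{\sigma(j)}}{KD_{\sigma(j)}}.$$

By AM–GM and injectivity,

$$\prod_{j\in G}(K\Phi_j)\le1,\qquad\prod_{j\in G}(Kv_{\sigma(j)})\le\Big(\int_{\{f>0\}}f\varphi^{-\lambda}\Big)^K.$$

Since $S$ indexes the shortest cells, $\hat H_n\le K^{-1}\sum_{j\in G}\log(K\Delta_j)$. Applying (9) to $\sigma(G)$ finishes the proof. □

*Proof of Proposition 2.* For $\lambda>0$ with $\Lambda_f(\lambda)<\infty$, write $s=1/(1+\lambda)$ and $z=\int f^s$. Note that $1-s\lambda=s$.

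(b) The density $\varphi=f^s/z$ has $m$ pieces, and $\int_{\{f>0\}}f\varphi^{-\lambda}=z^{1+\lambda}$. Lemma 2 thus gives $\lambda\hat H_n-\Lambda_f(\lambda)\le W$ for all $\lambda>-1$ at once. Hence $I_f(\hat H_n)\le W$, and Lemma 1 yields (5).

(a) Fix $\delta>0$. Choose step functions $t_l\ge\delta$ on $[-y_0,y_0]$ that converge to $\max(f^s,\delta)$ in $L^1$ and almost everywhere. Extend them by $f^s$ outside this interval. Each $t_l$ has finitely many pieces, and $\lim_l\int t_l\le z+2y_0\delta$. Dominated convergence gives $\lim_l\int_{\{f>0\}}ft_l^{-\lambda}\le z$.

For any $\varepsilon>0$, we can therefore take $\delta$ small and $l$ large so that $\varphi=t_l/\int t_l$ satisfies

$$\log\int_{\{f>0\}}f\varphi^{-\lambda}\le\Lambda_f(\lambda)+\varepsilon.$$

Since $L\to\infty$, Lemma 2(b) applies for all large $n$. By Lemma 1 and Markov's inequality,

$$\mathrm P(\hat H_n\ge u)\le\exp\{r_n-N_n(\lambda u-\Lambda_f(\lambda)-\varepsilon)\}.$$

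Take $n^{-1}\log$, let $n\to\infty$ and $\varepsilon\downarrow0$, and optimize over $\lambda$. The lower tail follows in the same way from Lemma 2(a). □

Write $\mathrm{KL}(q\|f)=\int q\log(q/f)$. The next lemma is the standard change of measure.

**Lemma 3** Fix a static allocation $\alpha$. If a rule returns $b$ with probability tending to zero under densities $q_1,\dots,q_k$, then its rate under $f_1,\dots,f_k$ is at most $\sum_i\alpha_i\mathrm{KL}(q_i\|f_i)$.

*Proof of Lemma 3.* Let $F$ be the event that the rule does not return $b$, and let $\mathrm Q$ be the law under the $q_i$. The data processing inequality gives

$$\sum_in_i\mathrm{KL}(q_i\|f_i)\ge\mathrm Q(F)\log\frac1{\mathrm P(F)}-\log2.$$

Divide by $T$ and use $\mathrm Q(F)\to1$. □

**Lemma 4** Let $f\in\mathcal F$, $I_f(u)<\infty$, $u'<u$, and $\varepsilon>0$. There is $q\in\mathcal F$ with $h(q)=u'$ and $\mathrm{KL}(q\|f)\le I_f(u)+u-u'+\varepsilon$.

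*Proof of Lemma 4.* Let $B_R=\{y:|y|\le R,\ 1/R\le f(y)\le R\}$. Let $\mathcal Q\subset\mathcal F$ be the convex set of bounded densities that vanish outside some $B_R$. For $q\in\mathcal Q$, put $e(q)=-\int q\log f$, so that $e(q)-h(q)=\mathrm{KL}(q\|f)\ge0$. Since entropy is concave, the set

$$\mathcal C=\{(t,v):t\le h(q)\text{ and }v\ge e(q)\text{ for some }q\in\mathcal Q\}$$

is convex. We claim that its closure contains $(u,u+I_f(u))$.

Otherwise, strict separation gives constants $\gamma,\delta$ with

$$\gamma u-\delta(u+I_f(u))>\sup_{q\in\mathcal Q}\{\gamma h(q)-\delta e(q)\}.$$

Both constants are nonnegative, because $\mathcal C$ is stable under decreasing $t$ and increasing $v$. As $h(q)-e(q)\le0$, adding the same small positive number to $\gamma$ and $\delta$ preserves the strict inequality. We may thus normalize $\delta=1$ and $\gamma=1+\lambda$ with $\lambda>-1$.

For $q\propto f^{1/(1+\lambda)}\mathbb 1_{B_R}$, the expression in braces equals $(1+\lambda)\log\int_{B_R}f^{1/(1+\lambda)}$. Letting $R\to\infty$ gives $\lambda u-I_f(u)>\Lambda_f(\lambda)$, which contradicts (4). This proves the claim.

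Hence some $q_0\in\mathcal Q$ has $h(q_0)>u'$ and $e(q_0)\le u+I_f(u)+\varepsilon$. Put $t=e^{u'-h(q_0)}\in(0,1)$. Lyapunov's theorem states that finitely many finite nonatomic signed measures have a convex joint range (Rudin 1991, Theorem 5.5). So there is a set $B$ on which each of $q_0$, $q_0\log q_0$, and $q_0\log f$ integrates to $t$ times its total integral. The density $q=q_0\mathbb 1_B/t$ satisfies $h(q)=h(q_0)+\log t=u'$ and $e(q)=e(q_0)$, as required. □

*Proof of Theorem 1.* The objective in (6) is lower semicontinuous and positive on $[\eta_b,\eta_i]$, and it is finite at $\eta_b$. Thus the minimum is attained and $0<\rho_i(\alpha)<\infty$.

(b) Let $i$ and $x$ attain the minima in (6). Use Lemma 4 to replace $f_b$ and $f_i$ by densities with entropic tail parameters $x-\varepsilon$ and $x-2\varepsilon$, respectively. Their divergences are at most $J_b(x)+(a_b+1)\varepsilon$ and $J_i(x)+(2a_i+1)\varepsilon$. Keep the other densities unchanged. System $b$ is then no longer a minimizer. Apply Lemma 3 and let $\varepsilon\downarrow0$.

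(a) By Proposition 2(a), each $\hat\eta_i$ converges in probability to $\eta_i$. The spacing rule is therefore consistent on $\mathcal F^k$, and its rate is at most $\rho(\alpha)$ by (b).

For the opposite bound, fix $i\ne b$ and an integer $p\ge2$. Let $x_l=\eta_b+l(\eta_i-\eta_b)/p$. The event $\{\hat\eta_b\ge\hat\eta_i\}$ is covered by the events

$$\{\hat\eta_b\ge x_l\}\cap\{\hat\eta_i\le x_{l+1}\},\qquad l=0,\dots,p-1,$$

where the first condition is omitted for $l=0$ and the second for $l=p-1$. These omissions agree with $J_b(x_0)=J_i(x_p)=0$. Independence and Proposition 2(a) give

$$\limsup_{T\to\infty}\frac1T\log\mathrm P(\hat\eta_b\ge\hat\eta_i)\le-\min_l\{\alpha_bJ_b(x_l)+\alpha_iJ_i(x_{l+1})\}.$$

Since $J_i$ is $a_i$-Lipschitz on $(-\infty,\eta_i]$, the right-hand side is at most $-\rho_i(\alpha)+\alpha_ia_i(\eta_i-\eta_b)/p$. Let $p\to\infty$ and take a union bound over $i$.

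(c) Suppose that $\hat\eta_b\ge\hat\eta_i$, and let $x$ be the point of $[\eta_b,\eta_i]$ nearest to $\hat\eta_b$. Then $J_b(x)\le J_b(\hat\eta_b)$. Also, either $x=\eta_i$ or $\hat\eta_i\le x\le\eta_i$, so $J_i(x)\le J_i(\hat\eta_i)$. Therefore

$$N_{n_b}J_b(\hat\eta_b)+N_{n_i}J_i(\hat\eta_i)\ge\rho_i(N_{n_1},\dots,N_{n_k}).$$

By independence and (5), the exponential of the left-hand side has mean at most $e^{r_{n_b}+r_{n_i}}$. Markov's inequality and a union bound give (7). □

*Proof of Theorem 2.* Let $q_t=e^{-tV-A(t)}$ and $s_i=1/\beta_i$. Entropy and (4) are invariant under translation, so we may compute with $q_{s_i}$ in place of $f_i$.

By Assumption 1 and convexity, $A$ is finite and smooth on an open interval of positive numbers that contains all the $s_i$. On this interval, $A''(t)$ is the variance of $V$ under $q_t$, which is positive. The entropy $H(t)=h(q_t)=A(t)-tA'(t)$ satisfies $H'(t)=-tA''(t)<0$. Thus entropy is strictly increasing in $\beta_i$, and $H$ maps $[s_i,s_b]$ onto $[\eta_b,\eta_i]$.

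Direct calculation gives

$$\Lambda_{q_s}(\lambda)=(1+\lambda)A\Big(\frac s{1+\lambda}\Big)-A(s).$$

Its derivative at $\lambda=s/t-1$ is $H(t)$. By convexity, this $\lambda$ attains the supremum in (4) at $u=H(t)$. Hence

$$I_{q_s}(H(t))=A(s)-A(t)-(s-t)A'(t)=\mathrm{KL}(q_t\|q_s).\tag{10}$$

Put $\bar s=(\alpha_bs_b+\alpha_is_i)/(\alpha_b+\alpha_i)$. At $x=H(t)$, the objective in (6) equals

$$\alpha_bA(s_b)+\alpha_iA(s_i)-(\alpha_b+\alpha_i)\{A(t)+(\bar s-t)A'(t)\}.$$

The expression in braces is at most $A(\bar s)$, with equality at $t=\bar s$. So $\rho=R_A$, and Theorem 1(a) gives the first assertion.

For the second, let $i$ attain the minimum in (2). Replace $s_b$ by $\bar s$ and $s_i$ by $\bar s+\varepsilon$, keeping $V$, the locations, and the other systems fixed. System $b$ is no longer a minimizer. Apply Lemma 3 and (10), and let $\varepsilon\downarrow0$. □

*Proof of Corollary 1.* (a) The density of $Y_i$ is proportional to $\exp(-y^{1/\kappa_i}/\theta_i)$ on $(0,\infty)$, so it belongs to $\mathcal F$. For this potential, $A(s)=\log\Gamma(\kappa_i+1)-\kappa_i\log s$ and $H(t)=c_i-\kappa_i\log t$. Thus $\eta_i=\log\theta_i$, and (10) with $t=e^{-x}$ gives $J_i(x)=\kappa_i\ell(x-\log\theta_i)$. The inner minimum in (1) is attained in $[\eta_b,\eta_i]$, so (6) equals (1).

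For optimality, let $i$ and $x$ attain the minima in (1). Apply Lemma 3 and (10) with $\theta_b$ and $\theta_i$ replaced by $e^x$ and $e^{x-\varepsilon}$, and let $\varepsilon\downarrow0$.

(b) Let $x(y)$ be the inverse of $x\mapsto\int_x^\infty t^{-1}e^{-t}dt$. A change of variables shows that $Y_i$ has the decreasing density $x(y)^{\kappa_i}/\Gamma(\kappa_i)$ on $(0,\infty)$, and that $\int_0^\infty x(y)^sdy=\Gamma(s)$ for all $s>0$. Thus Assumption 1 and Model P hold with $V(y)=-\log x(y)$ and $A=\log\Gamma$. Theorem 2 applies. □

*Proof of Theorem 3.* A log-concave density $f$ belongs to $\mathcal F$ and has two pieces. Theorem 2.9 of Fradelizi et al. (2016) states, in dimension one, that $s\mapsto\log(s\int f^s)$ is concave on $(0,\infty)$. Its tangent at $s=1$ gives

$$\log s+\log\int f^s\le(s-1)(1-h(f)).$$

With $s=1/(1+\lambda)$, this becomes $\Lambda_f(\lambda)\le\lambda h(f)+(1+\lambda)\log(1+\lambda)-\lambda$. Choosing $\lambda=e^v-1$ in (4) yields

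$$I_f(h(f)+v)\ge\ell(v)\qquad\text{for all }v\in\mathbb R.\tag{11}$$

Since $\eta_i=1+\log\beta_i$, comparison of (6) with (1) gives $\rho\ge\rho^{\rm Exp}$. The finite-budget bound follows from Theorem 1(c).

In Model S, this bound does not involve $Z$ or $\mu$. The function $\rho^{\rm Exp}$ is continuous and positively homogeneous, while $N_{n_i}/T\to\alpha_i$ and $r_{n_i}/T\to0$. Hence

$$\limsup_{T\to\infty}\frac1T\log\sup_{Z,\mu}\mathrm{PFS}\le-\rho^{\rm Exp}(\alpha).$$

Exponential systems belong to both models. By Theorem 2, every rule that is consistent on Model S, including the spacing rule, has rate at most $\rho^{\rm Exp}(\alpha)$ on them. This proves the remaining claims. □

*Proof of Theorem 4.* If $\pi_{T'}$ makes $t_i$ requests for system $i$, the number of refills is $\sum_i\lceil t_i/N\rceil\le T'/N+k=M$. So at most $Mn\le T$ samples are drawn. The orders of $\epsilon_T$ and $T-T'$ follow from those of $r_n$ and $n-N_n$, together with

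$$T-T'=(T-Mn)+M(n-N)+kN.$$

Consider one artificial block for system $i$. The logarithm of the ratio of its average to $\beta_i$ is $\hat H_n-h(f_i)+U$. This variable has density

$$\tilde p(w)=N\,\mathrm P\big(w\le\hat H_n-h(f_i)\le w+1/N\big).$$

Because $\ell'\ge-1$, the event on the right implies $\ell(\hat H_n-h(f_i))\ge\ell(w)-1/N$. By (5), (11), and Markov's inequality,

$$\tilde p(w)\le Ne^{r_n+1}e^{-N\ell(w)}.$$

For $N$ independent exponential observations with mean $\beta_i$, the same statistic has density

$$p(w)=\frac{N^Ne^{-N}}{\Gamma(N)}e^{-N\ell(w)}\ge\frac{\sqrt N}{e}\,e^{-N\ell(w)},$$

where we used $N!\le eN^{N+1/2}e^{-N}$.

In both blocks, the entries divided by their sum are uniform on the simplex and independent of the sum. The artificial block therefore has likelihood ratio $\tilde p/p$ with respect to the exponential block. This ratio is at most $\sqrt Ne^{r_n+2}$ everywhere, and that bound exceeds one.

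Now run $\pi_{T'}$ on exponential systems, also delivering the samples in blocks of $N$. This does not change the law of its output. Condition on the internal randomization of $\pi_{T'}$. In both experiments, the same function of the earlier blocks determines whether another block is opened and for which system, and each new block is drawn afresh. The likelihood ratio of the sequence of opened blocks is thus a product of at most $M$ block ratios. It is at most $e^{\epsilon_T}$, which proves (8).

Summing (8) over $j\ne b$ and using $T'/T\to1$ and $\epsilon_T/T\to0$ shows that (a) implies (b). The converse holds because exponential systems belong to Model S. □

## REFERENCES

Ahn, D., and T. Kim. 2023. "Risk-Sensitive Ordinal Optimization". In *Proceedings of the 2023 Winter Simulation Conference*.

Ahn, D., and T. Kim. 2025. "Data-Driven Sequential Sampling for Tail Risk Mitigation". arXiv:2503.06913.

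Audibert, J.-Y., S. Bubeck, and R. Munos. 2010. "Best Arm Identification in Multi-Armed Bandits". In *Proceedings of the 23rd Conference on Learning Theory*.

Bahadur, R. R. 1960. "On the Asymptotic Efficiency of Tests and Estimates". *Sankhyā* 22:229–252.

Barrier, A., A. Garivier, and G. Stoltz. 2023. "On Best-Arm Identification with a Fixed Budget in Non-Parametric Multi-Armed Bandits". In *Algorithmic Learning Theory*. arXiv:2210.00895.

Campbell, L. L. 1965. "A Coding Theorem and Rényi's Entropy". *Information and Control* 8:423–429.

Chan, H. P. 2020. "The Multi-Armed Bandit Problem: An Efficient Nonparametric Solution". *Annals of Statistics* 48:346–373.

Cressie, N. 1976. "On the Logarithms of High-Order Spacings". *Biometrika* 63:343–355.

Du, J., I. O. Ryzhov, and S. Gao. 2025. "Optimal Simulation Allocations Under General Multi-Parameter Uncertainty". arXiv:2509.02138.

Fradelizi, M., M. Madiman, and L. Wang. 2016. "Optimal Concentration of Information Content for Log-Concave Densities". In *High Dimensional Probability VII*. arXiv:1508.04093.

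Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Kester, A. D. M., and W. C. M. Kallenberg. 1986. "Large Deviations of Estimators". *Annals of Statistics* 14:648–664.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Merhav, N. 1991. "Universal Coding with Minimum Probability of Codeword Length Overflow". *IEEE Transactions on Information Theory* 37:556–563.

Ranneby, B. 1984. "The Maximum Spacing Method: An Estimation Method Related to the Maximum Likelihood Method". *Scandinavian Journal of Statistics* 11:93–112.

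Rudin, W. 1991. *Functional Analysis*. 2nd ed. New York: McGraw-Hill.

Stein, C. 1956. "Efficient Nonparametric Testing and Estimation". In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Volume 1, 187–195.

Vasicek, O. 1976. "A Test for Normality Based on Sample Entropy". *Journal of the Royal Statistical Society, Series B* 38:54–59.

Zhou, X., and S. R. Jammalamadaka. 1989. "Bahadur Efficiencies of Spacings Tests for Goodness of Fit". *Annals of the Institute of Statistical Mathematics* 41:541–553.
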